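\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\ii}{\mathcal{I}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The worst local minima of positive deautoconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonnegative signal of unit mass on $\{0,\dots,2m\}$ is approximated, in I-divergence, by the autoconvolution of a nonnegative signal on $\{0,\dots,m\}$. We ask how large the divergence can be at a local minimum. The answer is $\log m-\Theta(\log\log m)$, also when the data are required to be an exact autoconvolution. Half of this amount is due to the constraint on the support. For local minima at which that constraint is not binding the answer is $\half\log m+O(1)$, again with or without exactness. Finally, we give nearly exact data on which the alternating minimization algorithm, started at a constant or a random vector, stays above $(1-\eps)\log m$ at all iterations with overwhelming probability, although the global minimum is at most $\eps$.

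\medskip\noindent
\textsl{Keywords:} autoconvolution, I-divergence, local minima, alternating minimization

\noindent
\textsl{AMS subject classification:} 93B30, 94A17, 90C26
\end{abstract}

\section{Introduction}

Many inverse problems for nonnegative signals are treated by minimizing an I-divergence with a multiplicative algorithm. If the model is linear the criterion is convex, and every local minimum is global. This paper concerns a basic quadratic model, in which data $y=(y_0,\dots,y_{2m})$ are approximated by the autoconvolution $x*x$ of a nonnegative signal $x=(x_0,\dots,x_m)$.

A multiplicative algorithm for deautoconvolution was proposed by Choi and Lanterman \cite{cl}. Finesso and Spreij \cite{fs} derived an algorithm of this type by the lifting method of \cite{ct} and studied its limit points. The case where $x$ and $y$ have equal length is treated in \cite{fs2}. In one experiment of \cite{fs} the data are an exact autoconvolution, and yet the algorithm ends in a local minimum that is not global. The authors observe that the fitted autoconvolution is close to the data all the same, and they advise running the algorithm from several starting points. For the related autocorrelation problem, local minima were identified numerically in \cite{clr}.

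These experiments raise the question of whether a local minimum always gives a reasonable fit and, if not, how bad the fit can be. We know of no earlier estimate of this quantity. The closest results in spirit concern Gaussian mixtures, for which Jin et al.\ \cite{jin} showed that exact data can have arbitrarily bad local optima and that randomly started EM can fail. Their examples rely on widely separated components. Here the window is fixed, and we look for the precise dependence on its length.

We obtain three results, stated here for data of unit mass. First, the worst local minimum has divergence $\log m-\Theta(\log\log m)$, and nondegenerate local minima of this size occur for exact data (Proposition~\ref{prop:upper} and Theorem~\ref{thm:main}). Second, if a local minimizer still satisfies the Kuhn-Tucker conditions when the window $[0,m]$ is enlarged, then its divergence is at most $\half\log(12m+4)$. This is sharp up to an additive constant, again for exact data (Proposition~\ref{prop:free} and Theorem~\ref{thm:free}). Third, there are nearly exact data for which the random initialization used in \cite{fs} leaves the divergence above $(1-\eps)\log m$ at all iterations, except with probability $\exp(-m^{\eps/80})$ (Theorem~\ref{thm:algo}).

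The upper bounds come from reading the lifted matrix of \cite{fs} as the law of two dependent random variables. Bounding the value of every local optimum through the second order conditions is a known strategy, used for instance in \cite{mei} for low rank semidefinite programs. Two of our constructions use the fact, familiar from random Cayley graphs \cite{ar}, that a small random set has almost the same Fourier transform as the distribution it is drawn from. Their other ingredient is a small point mass of $x$ at the end point $m$. This mass gives each low coordinate $x_j$ a data point $y_{m+j}$ of its own, which adds curvature to the criterion. It cannot be used to improve the fit below $m$, as that would need coordinates of negative index. This asymmetry is behind the factor two between the first two results.

The paper is organized as follows. Section~\ref{sec:problem} states the problem and the optimality conditions. Section~\ref{sec:upper} contains the upper bounds, and Section~\ref{sec:exact} the matching constructions with exact data. In Section~\ref{sec:algo} we follow the algorithm from a random starting point.

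\section{Problem statement and optimality conditions}\label{sec:problem}

Signals are real sequences indexed by $\zz$, intervals are intervals of integers, and $\delta_k$ is the unit mass at $k$. We write $|f|=\sum_k|f_k|$ and $f(S)=\sum_{k\in S}f_k$. The cardinality of $S$ is $\#S$. Products and quotients of signals are pointwise.

Given nonzero data $y\in\rr_+^{2m+1}$, the criterion to be minimized over $x\in\rr_+^{m+1}$ is
\[
\ii(x)=\ii(y\|x*x)=\sum_k\Big(y_k\log\frac{y_k}{q_k}-y_k+q_k\Big),\qquad q=x*x .
\]
The data are \emph{exact} if $y=z*z$ for some $z\in\rr^{m+1}_+$. We only consider points where $\ii$ is finite, and near such points $\ii$ is smooth. Put $r_k=y_k/q_k$, with $r_k=0$ if $y_k=0$, and
\[
g_j=g_j(x)=\sum_\ell x_\ell\, r_{j+\ell},\qquad j\in\zz .
\]
Differentiation gives $\nabla_j\ii(x)=2(|x|-g_j)$ and
\begin{equation}\label{eq:hess}
\half\, v^\top\nabla^2\ii(x)\,v=\Big(\sum_av_a\Big)^2-\sum_{a,b}r_{a+b}v_av_b+2\sum_ky_k\frac{(x*v)_k^2}{q_k^2}.
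\end{equation}
Thus $x$ is a \emph{Kuhn-Tucker point} if $g_j\le|x|$ for $0\le j\le m$, with equality when $x_j>0$. Since $\sum_jx_jg_j=|y|$, such a point has $|x|^2=|y|$. The algorithm of \cite{fs} is
\begin{equation}\label{eq:algo}
x^{t+1}=|y|^{-1/2}\,\Phi(x^t),\qquad \Phi(x)_j=x_jg_j(x)=\sum_ky_k\frac{x_jx_{k-j}}{q_k},
\end{equation}
and $\ii(x^t)$ is nonincreasing \cite[Proposition 4.3]{fs}.

We call a local minimizer \emph{free} if $g_j\le|x|$ for all $j\in\zz$. This means that $x$ remains a Kuhn-Tucker point when $x$ and $y$ are padded with zeros on both sides. Replacing $(y,x)$ by $(s^2y,sx)$ multiplies $\ii$ by $s^2$, so the following normalization loses nothing.

\begin{problem}\label{problem}
Determine $D_m$, the supremum of $\ii(y\|x*x)$ over all $y\in\rr_+^{2m+1}$ with $|y|=1$ and all local minimizers $x$. Determine also $D_m^{\rm free}$, the same supremum over free local minimizers.
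\end{problem}

\begin{lemma}\label{lem:face}
Let $x$ be a (strict) local minimizer of $\ii$ among the nonnegative signals supported in $F\subset[0,m]$. If $g_j<|x|$ for all $j\in[0,m]\setminus F$, then $x$ is a (strict) local minimizer on $\rr_+^{m+1}$.
\end{lemma}

\begin{proof}
The partial derivatives with index outside $F$ are positive near $x$. Setting these coordinates to zero therefore decreases $\ii$, strictly unless they already vanish.
\end{proof}

A Kuhn-Tucker point is called a \emph{nondegenerate} local minimizer if $g_j<|x|$ for all $j\in[0,m]$ with $x_j=0$, and \eqref{eq:hess} is positive definite on the support of $x$. By the lemma it is a strict local minimizer.

We shall also use that, for probability vectors $p,q$ and any set $S$, the log-sum inequality gives
\begin{equation}\label{eq:set}
\ii(p\|q)\ge p(S)\log\frac1{q(S)}-\log2 .
\end{equation}

\section{Lifting and upper bounds}\label{sec:upper}

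In this section $|y|=1$ and $x$ is a Kuhn-Tucker point, so $|x|=1$. The optimal lifted matrix of \cite[Lemma 3.3]{fs}, written as a square matrix, defines a symmetric law
\[
\pp(X_1=a,X_2=b)=x_ax_b\,r_{a+b}.
\]
The sum $Y=X_1+X_2$ has law $y$. Both marginals equal $x$, because $x_ag_a=x_a$. We write $H$ for the Shannon entropy and put $L=\log(m+1)$.

\begin{proposition}\label{prop:kt}
At a Kuhn-Tucker point, $\ii(x)$ is the mutual information of $X_1$ and $X_2$. In particular $\ii(x)\le H(X_1)\le L$.
\end{proposition}

\begin{proof}
Both $\ii(x)$ and the mutual information equal $\ee\log r_Y$.
\end{proof}

Equality holds for $y=\delta_m$ and $x$ uniform. To do better at local minimizers we need the Hessian. Let $X'$ be a copy of $X_1$ that is conditionally independent of it given $Y$. For $x_a>0$ put
\[
\kappa_a=\pp(X'=a\mid X_1=a)=\sum_k \frac{r_k}{q_k}\,x_ax_{k-a}^2 .
\]

\begin{lemma}\label{lem:minor}
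If $x$ is a local minimizer and $x_a,x_b>0$, then
\[
r_{a+b}\le4\Big(\frac{\kappa_a\kappa_b}{x_ax_b}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
On the support of $x$ consider the matrices $R_{ab}=r_{a+b}$ and $M_{ab}=2\sum_ky_kx_{k-a}x_{k-b}/q_k^2$. They satisfy $Rx=\mathbf 1$ and $Mx=2\cdot\mathbf 1$. Writing $v=v'+sx$ with $\sum_av'_a=0$, we get from \eqref{eq:hess}
\[
v^\top(M-R)v=\half\, v'^\top\nabla^2\ii(x)\,v'+s^2\ge0 .
\]
So $M$ and $M-R$ are positive semidefinite, and the diagonal entries of both are at most $M_{aa}=2\kappa_a/x_a$. Hence $R_{ab}\le M_{ab}+|(M-R)_{ab}|\le2(M_{aa}M_{bb})^{1/2}$.
\end{proof}

\begin{proposition}\label{prop:upper}
For $m\ge2$ one has $D_m\le L-\log L+\log(8\log L+12)$.
\end{proposition}

\begin{proof}
Let $x$ be a local minimizer, $\Delta=L-\ii(x)\ge0$ and $p=\pp(X'=X_1)=\ee\kappa_{X_1}$. Lemma~\ref{lem:minor} and Jensen's inequality give $\ii(x)\le\log4+H(X_1)+\log p$, hence $p\ge e^{-\Delta}/4$. By Fano's inequality \cite{cover},
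\[
H(X_1|Y)\le H(X_1|X')\le\log2+(1-p)L .
\]
Together with Proposition~\ref{prop:kt} this yields
\begin{equation}\label{eq:HY}
H(Y)\ge H(X_1)-H(X_1|Y)\ge pL-\Delta-\log2 .
\end{equation}

Next let $\omega_k=x([k-m,k])$. Then $\sum_kr_k\omega_k=\sum_{j=0}^mg_j\le m+1$, and by Jensen's inequality
\[
\ii(x)+H(Y)+\ee\log\omega_Y=\ee\log\frac{r_Y\omega_Y}{y_Y}\le L .
\]
The interval $[Y-m,Y]$ contains $[0,X_1]$ or $[X_1,m]$. Each of the variables $x([0,X_1])$ and $x([X_1,m])$ stochastically dominates a uniform variable on $(0,1)$. Therefore $-\ee\log\omega_Y\le2$, and $H(Y)\le\Delta+2$.

Comparison with \eqref{eq:HY} gives $Le^{-\Delta}\le8\Delta+12$. So either $\Delta>\log L$, or $\Delta\ge\log L-\log(8\log L+12)$.
\end{proof}

\begin{proposition}\label{prop:free}
One has $D_m^{\rm free}\le\half\log(12m+4)$.
\end{proposition}

\begin{proof}
Let $x$ be a free local minimizer with largest coordinate $x_\ell=\mu$. For every $k$ we have $\mu r_k\le g_{k-\ell}\le1$, so $\ee r_Y\le1/\mu$. Moreover $g_j=0$ outside $[-m,2m]$, so $\sum_kr_k=\sum_jg_j\le3m+1$. By Lemma~\ref{lem:minor} and the inequality of the means,
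\[
\ee r_Y\le4\sum_a\kappa_a\le4\mu\sum_kr_k\le4\mu(3m+1).
\]
Multiply the two bounds on $\ee r_Y$ and use $\ii(x)\le\log\ee r_Y$.
\end{proof}

\begin{remark}
For convolution on a finite abelian group of order $N$ there is no support constraint. The same proof shows that \emph{every} local minimizer then has divergence at most $\half\log(4N)$.
\end{remark}

\section{Local minima for exact data}\label{sec:exact}

We now show that both upper bounds are nearly attained by data for which the global minimum is zero. The data are normalized only at the end of each construction.

\subsection{Free local minimizers}

Fix an integer $K\ge3$. The set $B=\{0\}\cup[K+1,2K-1]$ is a complete residue system modulo $K$. Let $\sigma$ be the uniform distribution on $B$, and
\[
S=B+B=\{0\}\cup[K+1,2K-1]\cup[2K+2,4K-2].
\]
For $1\le i\le K$ put $S_i=S\cap(i+K\zz)$, so that $(\sigma*\sigma)(S_i)=1/K$. Define the probability vector
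\[
\xi=\sum_{i=1}^K\Big(\frac1{2K}\,\delta_{-10Ki}+\frac12\sum_{k\in S_i}(\sigma*\sigma)_k\,\delta_{10Ki+k}\Big).
\]
Its support $A$ lies in $[-d,d]$, where $d=12K^2$. It consists of the $2K$ \emph{clusters} $\{-10Ki\}$ and $10Ki+S_i$. Each has mass $1/(2K)$, and their mutual distances exceed $6K$.

\begin{lemma}\label{lem:stars}
\begin{enumerate}
\item[(i)] Every $k\in S$ is the sum of exactly one unordered pair from $A$, and $(\sigma*\sigma)_k=2K(\xi*\xi)_k$.
\item[(ii)] $2K\,\xi(S-j)\le1$ for all $j\in\zz$.
\item[(iii)] If $j+B\subset A+B$, then $j\in A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $S\subset[0,4K)$, the only pair with sum $k\in S_i$ is $\{-10Ki,10Ki+k\}$, and a translate of $S$ meets at most one cluster. This gives (i) and (ii).

In (iii), the separation of the clusters forces $j+B\subset Q+B$ for a single cluster $Q$. Translate $Q$ and $j$ so that $Q\subset K\zz$. If $K$ divides $j$, then $j\in Q$. Otherwise write $j=hK+i$ with $0<i<K$. The points $j$ and $j+2K-i$ of $Q+B$ show that $(h-1)K$ and $(h+2)K$ lie in $Q$. If $i\le K-2$, the point $j+K+1$ gives $hK\in Q$. If $i=K-1$, the point $j+2K-1$ gives $(h+1)K\in Q$. So $Q$ has at least three points and diameter at least $3K$. This is impossible, since $S_K=\{0,3K\}$ and the other classes of $S$ lie in $[K+1,4K-2]$.
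\end{proof}

By (i) and (ii), $\xi$ is a Kuhn-Tucker point for the data $\sigma*\sigma$, with divergence $\log 2K$. However, many partial derivatives outside $A$ vanish. We use (iii) to make them positive without losing exactness.

\begin{theorem}\label{thm:free}
For every $m\ge2592$ there are exact data with $|y|=1$ and a free local minimizer $x$ with $\ii(x)\ge\half\log m-3$.
\end{theorem}

\begin{proof}
Let $K=\lfloor\sqrt{m/288}\rfloor\ge3$, $p=10d$ and $W=[-3d,3d]$. All estimates are for $\eps\downarrow0$ with $K$ fixed. Take $z=\sigma+\eps\,\delta_p*\xi$, so that
\begin{equation}\label{eq:three}
y=z*z=\sigma*\sigma+2\eps\,\delta_p*\sigma*\xi+\eps^2\delta_{2p}*\xi*\xi .
\end{equation}
Let $x$ minimize $\ii$ over the nonnegative signals supported in
\[
F=A\cup(p+W)\cup(2p+W).
\]
It exists because $\ii$ is lower semicontinuous, coercive, and finite at signals that are positive on $F$. Then $|x|=1+\eps$, and $g_j\le1+\eps$ on $F$ with equality on the support of $x$.

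Write $x=x^{(0)}+x^{(1)}+x^{(2)}$ according to the three parts of $F$. The terms of \eqref{eq:three} lie within distance $2d$ of $0$, $p$ and $2p$. Hence $x^{(i)}*x^{(i')}$ can only meet the term near $(i+i')p$. From $(1+\eps)x=\Phi(x)$ and Lemma~\ref{lem:stars}(i) we get
\[
x^{(0)}=\xi+O(\eps),\qquad|x^{(1)}|=\eps+O(\eps^2),\qquad|x^{(2)}|=O(\eps^2).
\]
The ratio $r$ is bounded. On $S$ it tends to $2K$. On the rest of the support of $y$ we have $k-a\in F$ for $a\in A$, whence $x_ar_k\le1+\eps$.

Put $x^{(1)}=\eps\,\delta_p*\omega$, so that $r_{p+k}=(\sigma*\xi)_k/(\omega*x^{(0)})_k$ for $k\in A+B$. Averaging the inequalities $g_{p+b}\le1+\eps$ over $b\in B$ gives
\[
\sum_{k\in A+B}\frac{(\sigma*x^{(0)})_k\,(\sigma*\xi)_k}{(\omega*x^{(0)})_k}\le1+\eps .
\]
Any limit point $\bar\omega$ of $\omega$ is thus a probability vector with $\sum_k(\sigma*\xi)_k^2/(\bar\omega*\xi)_k\le1$. By the equality case of the Cauchy-Schwarz inequality, $\bar\omega*\xi=\sigma*\xi$, and so $\bar\omega=\sigma$. Therefore $\omega\to\sigma$, and $r\to1$ on $p+A+B$. It follows that for $j\in W$
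\[
g_j=\sum_{a\in A}x_ar_{j+a}+\eps\chi_j+o(\eps),\qquad\chi_j=\sigma(A+B-j).
\]

For $j\in A$ we have $\chi_j=1$ and $g_j=1+\eps$, and the sum equals $\xi_j/x_j$ by Lemma~\ref{lem:stars}(i). This improves our estimate to $x^{(0)}=\xi+o(\eps)$. For $j\in W\setminus A$, parts (ii) and (iii) of the lemma now give
\[
g_j\le1+\eps(1-1/K)+o(\eps)<1+\eps .
\]
For $j\notin W\cup F$ the set $j+A$ misses the support of $y$, so $g_j=O(\eps)$. Hence, for small $\eps$, $g_j<|x|$ at all integers outside $F$.

Shift $x$ and $z$ by $d$, and $y$ by $2d$. Then $F$ and the support of $z$ lie in $[0,24d]\subset[0,m]$, and $x$ is a free local minimizer by Lemma~\ref{lem:face}. Finally $\ii(x)/|y|\to\log2K$, which exceeds $\half\log m-3$ because $K\ge\frac34\sqrt{m/288}$.
\end{proof}

\subsection{Sparse signals that resemble smooth ones}

For a finitely supported signal $f$ let
\[
\|f\|_*=\sup_{I,\theta}\Big|\sum_{k\in I}f_ke^{\mathrm ik\theta}\Big|,
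\]
where $I$ runs over the intervals and $\theta$ over $\rr$.

\begin{lemma}\label{lem:norm}
\begin{enumerate}
\item[(i)] $\|f*f'\|_*\le\|f\|_*\,|f'|$.
\item[(ii)] If $f$ is supported in an interval $I$, then $\|\psi f\|_*\le(\max_I|\psi|+\operatorname{var}_I\psi)\|f\|_*$, where $\operatorname{var}_I$ is the total variation on $I$.
\item[(iii)] $|\sum_{a,b}f_{a+b}v_av_b|\le\|f\|_*\sum_av_a^2$.
\item[(iv)] Let $\sigma$ be the empirical distribution of $\beta\le n$ independent draws from a distribution $u$ on $[0,n)$. Then $\|\sigma-u\|_*\le C(\beta^{-1}\log n)^{1/2}$, for an absolute constant $C$, with probability tending to one as $n\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from translation invariance, (ii) from summation by parts, and (iii) from Parseval's identity. For (iv), apply Hoeffding's inequality \cite{hoeff} to each of the at most $n^2$ subintervals of $[0,n)$ and to $n^2$ equally spaced frequencies. Moving $\theta$ to the nearest of these changes the sum by $O(1/n)$.
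\end{proof}

\subsection{General local minimizers}

In this subsection $m\to\infty$ and the implied constants are absolute. Put
\[
n=\lfloor m/10\rfloor,\quad J=[0,n),\quad\varphi=1/\log n,\quad\tau=\varphi^{10},\quad\beta=\lceil(\log n)^{41}\rceil .
\]
Let $\bar u$ be uniform on $J$. For $a\in J$ let $d(a)=\min(a+1,n-a)$, and define
\[
V(f)=\sum_{a\in J,\ d(a)\le\tau n}|f_a|\sqrt{n/d(a)} .
\]
For large $m$ there is a set $B\subset J$ of $\beta$ points, with uniform distribution $\sigma$, such that:
\begin{enumerate}
\item[(B1)] $\|\sigma-\bar u\|_*=O(\tau^2)$ and $V(\sigma)=O(\sqrt\tau)$;
\item[(B2)] a sum of five elements of $B$ determines its terms up to order;
\item[(B3)] the set $N=(B+B-B)\cap J$ contains no $a$ with $d(a)\le\sqrt n$.
\end{enumerate}
Indeed, draw the points independently from $\bar u$. Then (B1) holds with probability at least $\half$, by Lemma~\ref{lem:norm}(iv) and Markov's inequality, since $\ee V(\sigma)=V(\bar u)=O(\sqrt\tau)$. A repeated point or a failure of (B2) has probability $O(\beta^{10}/n)$. A failure of (B3) has probability $O(\beta^3/\sqrt n)$.

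Let $u$ be uniform on $A=J\setminus N$, and note that $B\subset N$. The true signal will be close to $\sigma$, and the local minimizer close to $u$.

The number of ordered pairs in $J$ with sum $k\in[0,2n-2]$ is $\nu_k=\min(k+1,2n-1-k)$, and $\nu_{a+b}\ge\max(d(a),d(b))$. Removing $N$ destroys at most $2\beta^3$ of these pairs, and by (B3) none if $\nu_k\le\sqrt n$. Thus
\begin{equation}\label{eq:uu}
(u*u)_k=n^{-2}\nu_k\,\big(1+O(n^{-1/3})\big).
\end{equation}
For $f$ supported in $[0,2n-2]$ define
\[
G[f]_j=\sum_k\frac{f_k\,u_{k-j}}{(u*u)_k},\qquad j\in\zz .
\]
For a function $h$ on $A$ with $\|h\|_\infty\le\varphi/2$, to be chosen below, put
\[
\zeta=(1-\varphi)\sigma+(\varphi+h)u,\qquad e=\zeta*\zeta-(u+hu)*(u+hu),\qquad\tilde e=\frac{e}{n\,(u*u)} .
\]

\begin{lemma}\label{lem:e}
Uniformly in $h$ one has $\|\tilde e\|_*=O(\tau)$ and
\[
G[e]_j\le O(\tau)\ \ (j\in\zz),\qquad|G[e]_j|=O(\tau)\ \ (j\in A),\qquad G[e]_j\le-\half+o(1)\ \ (j\in B).
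\]
\end{lemma}

\begin{proof}
We have $e=s*s'$ with $s=(1-\varphi)(\sigma-u)$ and $s'=s+2(1+h)u$. By (B1) and $|u-\bar u|=O(\beta^3/n)$, this gives $\|e\|_*=O(\tau^2)$. Let $I$ be the interval where $\nu_k>\tau n$. From \eqref{eq:uu} and $\nu_{a+b}\ge\max(d(a),d(b))$ we get
\[
\sum_{k\notin I}|\tilde e_k|\le2V(s)V(s')=O(\tau).
\]
On $I$ the weight $n/\nu_k$ has maximum and variation $O(1/\tau)$, and the error term in \eqref{eq:uu} contributes $O(n^{-1/3}/\tau)$. Lemma~\ref{lem:norm}(ii) now gives $\|\tilde e\|_*=O(\tau)$.

Next, $G[e]_j=(n/\#A)\big(\tilde e(j+J)-\tilde e(j+N)\big)$. All entries of $e-(1-\varphi)^2\sigma*\sigma$ are $O(1/n)$, and $\#N\le\beta^3$. Hence
\[
G[e]_j=O(\tau)-(1+o(1))\sum_{k\in I\cap(j+N)}\frac n{\nu_k}(\sigma*\sigma)_k .
\]
The sum is nonnegative, which proves the first inequality.

Let $j\in A$. If $b_1+b_2\in j+N$ with $b_1,b_2\in B$, then $j=b_1+b_2+b_3-b_4-b_5$ with all $b_i\in B$. No two terms cancel, since $j\notin B+B-B$. By (B2), $j$ determines the multiset $\{b_1,b_2,b_3\}$. This leaves at most six ordered pairs $(b_1,b_2)$, so the sum is at most $6/(\tau\beta^2)=O(\tau)$.

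Let $j\in B$. Then $(B+B)\cap(j+J)\subset j+N$. By (B1) the sum is at least
\[
(\sigma*\sigma)\big(I\cap(j+J)\big)=(\bar u*\bar u)(j+J)-o(1)\ge\half-o(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:h}
For large $m$ there is an $h$ with $\|h\|_\infty=O(\varphi^6)$ such that $G[\zeta*\zeta]=1-\varphi^2h$ on $A$.
\end{lemma}

\begin{proof}
Put $\Lambda h=G[u*(hu)]$. Since $G[u*u]=1$ on $A$, the equation reads
\begin{equation}\label{eq:fix}
(\varphi^2+2\Lambda)h=-G[(hu)*(hu)]-G[e].
\end{equation}
On $L^2(u)$ the operator $\Lambda$ is self-adjoint, with quadratic form $\sum_k(u*(hu))_k^2/(u*u)_k\ge0$. By Cauchy-Schwarz, $|(u*(hu))_k|\le\|h\|_{L^2(u)}\big((u*u)_k/\#A\big)^{1/2}$. With \eqref{eq:uu} this gives $\|\Lambda h\|_\infty=O(\|h\|_{L^2(u)})$.

Consequently, if $(\varphi^2+2\Lambda)h=f$, then $\|h\|_{L^2(u)}\le\varphi^{-2}\|f\|_\infty$ and $\|h\|_\infty=O(\varphi^{-4})\|f\|_\infty$. By Lemma~\ref{lem:e}, Equation~\eqref{eq:fix} therefore has the form $h=\Theta(h)$, with $\Theta$ continuous and
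\[
\|\Theta(h)\|_\infty\le C\varphi^{-4}\big(\|h\|_\infty^2+\varphi^{10}\big).
\]
For large $m$ the ball of radius $2C\varphi^6$ is mapped into itself, and Brouwer's theorem applies.
\end{proof}

\begin{theorem}\label{thm:main}
For all large $m$ there are exact data with $|y|=1$ and a nondegenerate local minimizer $x$ with
\[
\ii(x)\ge\log m-82\log\log m-O(1).
\]
\end{theorem}

\begin{proof}
Take $h$ from Lemma~\ref{lem:h} and $z=\zeta+\varphi^2\delta_m$, so that
\[
y=z*z=\zeta*\zeta+2\varphi^2\delta_m*\zeta+\varphi^4\delta_{2m}.
\]
With $\eta=\varphi^2(1-\varphi)$ and $\alpha=\varphi^2\zeta(A)+\varphi^4=\varphi^3(1+o(1))$, put
\[
x=(1+\varphi^3)u+\eta\,\delta_{3n}+\eta\,\delta_{m-3n}*\sigma+\alpha\,\delta_m .
\]
We show that $g_j(x)=1$ on the support of $x$ and $g_j(x)<1$ elsewhere in $[0,m]$. Then $|x|=|y|$, and $x/\sqrt{|y|}$ satisfies the first order conditions with the required strict inequalities.

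\smallskip
\emph{The gradient on the support.} Since $m\ge10n$, the only sums of two support points of $x$ that lie in the support of $y$ are
\[
a+a',\qquad m+a,\qquad 3n+(m-3n+b),\qquad m+m\qquad(a,a'\in A,\ b\in B).
\]
Each $k\ge m$ with $y_k>0$ thus comes from exactly one unordered pair. In \eqref{eq:algo} the mass $y_k$ is shared equally by the two members of this pair, which gives $\Phi(x)=x$ outside $A$. For $a\in A$, Lemma~\ref{lem:h} gives
\[
\Phi(x)_a=u_aG[\zeta*\zeta]_a+\varphi^2\zeta_a=(1+\varphi^3)u_a=x_a .
\]

\smallskip
\emph{The gradient off the support.} The nonzero values of $r$ beyond $2n-2$ are
\[
r_{m+a}=1+o(1)\ \ (a\in A),\qquad r_{m+b}=1/\eta\ \ (b\in B),\qquad r_{2m}=\varphi^4/\alpha^2 .
\]
Also $G[\zeta*\zeta]_j\le(1+\|h\|_\infty)^2+G[e]_j$ for all $j$, and Lemma~\ref{lem:e} bounds the last term. Let $j\in[0,m]$ with $x_j=0$. Then $g_j=0$ except in the following cases.
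\begin{itemize}
\item If $j\le2n-2$ and $j\notin B$, then $g_j=G[\zeta*\zeta]_j/(1+\varphi^3)\le(1+O(\varphi^6))/(1+\varphi^3)$.
\item If $j\in B$, then $g_j\le\half+o(1)+\alpha/\eta=\half+o(1)$.
\item If $2n<j<4n$, then $g_j\le O(\eta)+\sigma(B+3n-j)\le O(\eta)+1/\beta$, by (B2) and $j\ne3n$.
\item If $j\in m-3n+J$, then $g_j=O(\eta)$.
\item If $m-n<j<m$, then, as $x$ is constant on $A$ and $g_m=1$,
\[
g_j\le\sum_{a\in A}x_ar_{m+a}+O\Big(\frac\beta{n\eta}\Big)=1-\frac{\varphi^4}\alpha+O\Big(\frac\beta{n\eta}\Big).
\]
\end{itemize}
In each case $g_j<1$ for large $m$.

\smallskip
\emph{The Hessian.} In \eqref{eq:hess} drop the first term and put $v=fx$. What remains does not depend on the scale of $x$, and is a sum over $k$. Write $\bar f=\sum_au_af_a$ and $\|f\|^2=\sum_au_af_a^2$.

An index $k\ge m$ that comes from the pair $\{a,b\}$ contributes $\half y_k(f_a^2+f_b^2)$. Together these indices contribute at least $\half\varphi^3\|f\|^2$, plus a positive multiple of $f_j^2$ for each support point $j\notin A$.

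On $[0,2n-2]$ we have $y/(u*u)=1+O(\varphi^6)+n\tilde e$. By Lemmas~\ref{lem:norm}(iii) and \ref{lem:e}, the second term of \eqref{eq:hess} contributes at least $-\bar f^2-O(\varphi^6)\|f\|^2$ on this range. By Cauchy-Schwarz and Lemma~\ref{lem:h}, the third term contributes at least
\[
\frac2{|\zeta|^2}\Big(\sum_au_af_aG[\zeta*\zeta]_a\Big)^2\ge2\bar f^2-O(\varphi^6)\|f\|^2 .
\]
The total is positive definite for large $m$.

\smallskip
\emph{The value.} Normalize $y$ and $x$ to unit mass. Then $y(B+B)\ge1-O(\varphi)$ and $(x*x)(B+B)=O(\beta^2/n)$. As $\varphi\log n=1$, inequality \eqref{eq:set} gives $\ii(x)\ge\log n-2\log\beta-O(1)$.
\end{proof}

Combining the two theorems with the upper bounds of Section~\ref{sec:upper}, we obtain our answer to Problem~\ref{problem}.

\begin{corollary}
One has $D_m=\log m-\Theta(\log\log m)$ and $D_m^{\rm free}=\half\log m+O(1)$. Both estimates remain true if the suprema are restricted to exact data.
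\end{corollary}

\begin{remark}
The minimizer $x$ of Theorem~\ref{thm:main} survives small changes of the data. Let $U$ be a compact neighbourhood on which $x$ is the only minimizer, and let $y'\to y$. The divergence is jointly lower semicontinuous. It is also continuous in the data at strictly positive signals, and these approximate $x$. Hence the minimizers over $U$ for the data $y'$ tend to $x$, and their values tend to $\ii(x)$. In particular the same lower bound holds for local minimizers with data $z'*z'$, where $z'$ is strictly positive.
\end{remark}

\section{The algorithm from a random start}\label{sec:algo}

A bad local minimum would matter little if the algorithm rarely came near it. In this section the coordinates of $x^0$ are independent, with a common law that is fixed and has compact support in $(0,\infty)$. This covers the constant vector, and also the uniform law on $[0.1,0.2]$ used in \cite{fs}.

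The map $\Phi$ is invariant under scaling of $x$ and linear in $y$. We may therefore iterate $x^{t+1}=\Phi(x^t)$ with unnormalized data, and assume
\[
x^0_j=1+\xi_j,\qquad\ee\xi_j=0,\qquad1/\Gamma\le1+\xi_j\le\Gamma .
\]

\subsection{Construction of the data}

Fix $\eps\in(0,1)$ and a constant $R$ that is sufficiently large in terms of $\eps$ and $\Gamma$. From now on $m\to\infty$, implied constants may depend on $\eps,\Gamma,R$, and all estimates are uniform in the indices. Put
\[
\lambda=R^{-1/2},\quad\gamma=R^{-1/4},\quad c=\eps/20,\quad n=\lfloor m/\log^2m\rfloor,\quad n'=\lfloor n/\log m\rfloor,
\]
and $J=[0,n-n')$.

Let $u_j=(1-\rho)\rho^j$ for $j\ge0$, with $\rho=e^{-R/n}$. We choose this profile because one step of the algorithm from the constant vector can be computed explicitly:
\begin{equation}\label{eq:geom}
\sum_{k=j}^{n-1}\frac{(u*u)_k}{k+1}=u_j-u_n,\qquad0\le j<n .
\end{equation}
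Let $u'$ be the restriction of $u$ to $[n/R^2,n/3]$, so that $|u'|\ge1-2/R$. By Lemma~\ref{lem:norm}(iv) there is a nonnegative $\sigma$, supported on at most $\beta=\lceil n^{\eps/8}\rceil$ points of this interval, with $|\sigma|=|u'|$ and $\|\sigma-u'\|_*\le n^{-c}$. Put
\[
e=\sigma*\sigma-u'*u',\qquad y^-=(u*u)1_{[0,n)}+e .
\]
Then $y^-\ge\sigma*\sigma$ and $|y^-|\le1$. The signal $e$ has sum zero, is supported in $I=[2n/R^2,2n/3]$, and satisfies $\|e\|_*\le2n^{-c}$.

Let $w_j=u_j-u_n$ on $J$ and $w_j=0$ elsewhere. On $J$ this signal is decreasing, with
\begin{equation}\label{eq:w}
w_j=O(1/n),\qquad1/w_j=O(n\log m)=o(m).
\end{equation}
For $k<n$ we have
\[
\sum_{j=0}^k(u_j-u_n)(u_{k-j}-u_n)\ge(u*u)_k\Big(1-\frac2{k+1}\sum_{i=0}^k\rho^{n-i}\Big)\ge\Big(1-\frac2R\Big)(u*u)_k .
\]
Restricting both indices to $J$ changes the left side by a factor $1+o(1)$. Hence $(w*w)_k$ is of exact order $(k+1)/n^2$ for $k<n$. On $[0,n)$ split $r^\star=y^-/(w*w)$ as $\bar r+\tilde r$, where $\tilde r=e/(w*w)$, and let all three signals vanish elsewhere. Then
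\begin{equation}\label{eq:r}
1\le\bar r\le1+3/R\ \text{ on }[0,n),\qquad|\tilde r|=O(n),\qquad\|\tilde r\|_*=O(n^{1-c}).
\end{equation}
The last estimate follows from Lemma~\ref{lem:norm}(ii), since $w*w$ has increments $O(n^{-2})$ on $I$. By the same lemma, $g^\star_j=\sum_\ell w_\ell r^\star_{j+\ell}$ satisfies $0\le g_j^\star\le1+4/R$.

The data are
\begin{equation}\label{eq:data}
y=y^-+2\,\delta_m*\pi+\gamma\,\delta_{2m},\qquad\pi=(1+\lambda-g^\star)\,w .
\end{equation}
Note that $\lambda w/2\le\pi\le2w$. Summing \eqref{eq:geom} over $j$ shows that $|y^-|\ge|w|$, and so $|\pi|=(1+\lambda)|w|-|y^-|\le\lambda$.

\subsection{Stability analysis}

For positive $v$ on $J$, extended by zero, define the reduced map
\[
\Psi(v)_j=\sum_{k<n}y^-_k\frac{v_jv_{k-j}}{(v*v)_k}+\pi_j,\qquad j\in J .
\]
By construction $\Psi(w)=(1+\lambda)w$. In logarithmic coordinates the map becomes
\[
\psi(h)=\log\frac{\Psi(w\exp h)}{(1+\lambda)w},\qquad\psi(0)=0 .
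\]
Its components are built from linear forms by two applications of the function $\log\sum\exp$. Hence, in the supremum norm, $\psi$ is $4$-Lipschitz and its second derivative is bounded by an absolute constant.

\begin{lemma}\label{lem:stable}
There are $t_0\ge1$ and $\kappa>0$, independent of $m$, such that for large $m$ the $t_0$-fold iterate of $\psi$ satisfies $\|\psi^{t_0}(h)\|_\infty\le\half\|h\|_\infty$ whenever $\|h\|_\infty\le\kappa$.
\end{lemma}

\begin{proof}
The derivative of $\psi$ at $0$ is $P=(\operatorname{diag}g^\star+T-2\Lambda)/(1+\lambda)$, where
\[
(Th)_j=\sum_\ell w_\ell r^\star_{j+\ell}h_\ell,\qquad(\Lambda h)_j=\sum_\ell w_\ell r^\star_{j+\ell}\hat h_{j+\ell},\qquad\hat h=\frac{w*(wh)}{w*w}.
\]
Split $T=\bar T+\tilde T$ according to $r^\star=\bar r+\tilde r$.

We first work in $L^2(w)$, with norm $\|\cdot\|_2$, where all these operators are self-adjoint. The operator $P$ is positive semidefinite, because
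\[
(1+\lambda)\langle h,Ph\rangle=\half\sum_{a,b}w_aw_br^\star_{a+b}\big(h_a+h_b-2\hat h_{a+b}\big)^2 .
\]
Let $\Pi h=\langle h,1\rangle1$. Both $1-|w|$ and $(u*u)([n,\infty))$ tend to $(R+1)e^{-R}$. By \eqref{eq:r} and $w\le u$, the Hilbert-Schmidt norm of $\bar T-\Pi$ is therefore at most $4/R$. By Lemma~\ref{lem:norm}(iii), $\|\tilde T\|_2=O(n^{-c})$. So $\|T-\Pi\|_2\le5/R$, and $g^\star=T1$ satisfies $\|g^\star-1\|_2\le6/R$. By Cauchy-Schwarz,
\[
2\langle h,\Lambda h\rangle=2\sum_ky^-_k\hat h_k^2\ge2\langle h,g^\star\rangle^2\ge\langle h,1\rangle^2-\frac{72}{R^2}\|h\|_2^2 .
\]
Together these estimates give $\|P\|_2\le\vartheta$, where $\vartheta=(1+10/R)/(1+\lambda)<1$.

To pass to the supremum norm, write $P=D+E+S$, where $D$, $E$, $S$ are $\operatorname{diag}g^\star$, $\tilde T$ and $\bar T-2\Lambda$, each divided by $1+\lambda$. In both norms $\|D\|\le\vartheta$. Further $\|E\|_\infty=O(1)$ and $\|E\|_2=O(n^{-c})$. By Cauchy-Schwarz,
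\[
|\hat h_k|\le\|h\|_2\big(w_0/(w*w)_k\big)^{1/2}=O\big(\sqrt{n/(k+1)}\big)\|h\|_2,\qquad k<n,
\]
so \eqref{eq:r} gives $\|Sh\|_\infty=O(\|h\|_2)$.

By \eqref{eq:w}, $\|h\|_2\le\|h\|_\infty\le n\|h\|_2$. Fix $t$ and expand $(D+E)^t$. Every product with more than $s=\lceil1/c\rceil$ factors $E$ has supremum norm $O(n^{1-c(s+1)})=o(1)$. The other products have total norm at most $C(t+1)^s\vartheta^t$, with $C$ independent of $t$ and $m$. From
\[
P^t=(D+E)^t+\sum_{i<t}(D+E)^iSP^{t-1-i}
\]
we get $\|P^t\|_\infty\le C'(t+1)^{s+1}\vartheta^t+o(1)$ for each fixed $t$. Choose $t_0$ such that $\|P^{t_0}\|_\infty\le\frac14$ for large $m$. The second derivative of $\psi^{t_0}$ is bounded independently of $m$, and the claim follows.
\end{proof}

\subsection{Behaviour of the iterates}

The starting point is not close to its mean in the supremum norm, so we first follow the decay of its fluctuations. On $J$ put $d=g^\star/(1+\lambda)$, so that $0\le d\le\vartheta$, and
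\[
v^t=(1+d^{\,t-1}\xi)\,w,\qquad t\ge1 .
\]

\begin{lemma}\label{lem:conc}
One always has $x^1_j=O(1/n)$ for $j<n$, $x^1_j=O(1/m)$ for $n\le j<m$, and $x^1_m\ge\gamma$. For fixed $t_1$ and large $m$, with probability at least $1-\exp(-m^{c/4})$ one has on $J$
\[
x^1=v^1(1+o(1)),\qquad\Psi(v^t)=(1+\lambda)v^{t+1}(1+o(1))\quad(1\le t\le t_1).
\]
\end{lemma}

\begin{proof}
For $k\in m+J$ the value $(x^0*x^0)_k$ is of order $m$. Hence, for $j<m$,
\[
\frac{x_j^1}{x_j^0}=\sum_{k=j}^{n-1}y^-_k\frac{x^0_{k-j}}{(x^0*x^0)_k}+O(1/m).
\]
The numbers $y_k^-/(k+1)$ are $O(n^{-1-c})$. For $j<n$ their sum over $k\ge j$ is $u_j-u_n+O(n^{-1-c})$, by \eqref{eq:geom} and Lemma~\ref{lem:norm}(ii). Also, the mass $y_{2m}$ goes entirely to $x_m^1$. This proves the first assertions.

Let $v$ be $x^0$ or one of the $v^t$. Apart from at most one square, $(v*v)_k$ is a sum of independent bounded products over the disjoint pairs $\{a,k-a\}$. By Hoeffding's inequality,
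\[
(v*v)_k=(\ee v*\ee v)_k\big(1+O(n^{-1/8})\big),\qquad\sqrt n\le k<n,
\]
except with probability $\exp(-\Omega(n^{1/4}))$. Next consider the linear forms
\[
n\sum_{k\ge j}\frac{y_k^-}{k+1}\,\xi_{k-j}\qquad\text{and}\qquad\sum_\ell w_\ell r^\star_{j+\ell}d_\ell^{\,t-1}\xi_\ell .
\]
Their coefficients are nonnegative, of size $O(n^{-c})$, and have bounded sum. So all these forms are at most $n^{-c/3}$ in absolute value, except with probability $\exp(-\Omega(n^{c/3}))$.

The indices $k<\sqrt n$ contribute $O(n^{-3/2})$ to $x^1_j$ and $O(n^{-1/2})w_j$ to $\Psi(v^t)_j$. In view of \eqref{eq:w} we obtain, for $j\in J$,
\[
x_j^1=x_j^0w_j(1+o(1)),\qquad\Psi(v^t)_j=v_j^t\big(g_j^\star+o(1)\big)+\pi_j .
\]
It remains to note that $v^tg^\star+\pi=(1+\lambda)v^{t+1}$ and $w/\Gamma\le v^t\le\Gamma w$.
\end{proof}

Call $x$ \emph{admissible} if
\[
\frac{w_j}{2\Gamma}\le x_j\le4\Gamma w_j\ \ (j\in J),\qquad x_j\le x^1_j\ \ (j\notin J,\ j<m),\qquad x_m\ge\gamma .
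\]

\begin{lemma}\label{lem:reduce}
For large $m$ and admissible $x$, the vector $\Phi(x)$ satisfies the last two conditions of admissibility. Moreover $\Phi(x)=\Psi(x|_J)(1+o(1))$ on $J$, uniformly in $x$.
\end{lemma}

\begin{proof}
Let $v=x|_J$, and call the indices in $[0,m)\setminus J$ \emph{outer}. By Lemma~\ref{lem:conc}, the outer indices in any interval of length $n$ carry mass $o(1)$. Hence $q_k=(v*v)_k(1+o(1))$ for $k<n$, with exact equality for $k\in J$. Also $r_k=O(1)$ on $[n-n',n)$, since $e$ vanishes there.

Let $i\in J$. Every pair with sum $m+i$, other than $\{m,i\}$, has a member in $[m/2,m)$. So, by \eqref{eq:w},
\[
q_{m+i}=2x_mx_i+O(1/m)=2x_mx_i(1+o(1)),\qquad r_{m+i}\le\frac{2\Gamma\pi_i}{\gamma w_i}=O(1).
\]
It follows that the outer indices $\ell$ contribute $o(1)$ to $g_j=\sum_\ell x_\ell r_{j+\ell}$, for every $j<m$.

For $j\in J$, the indices $\ell\in J$ and $\ell=m$ give the two terms of $\Psi(v)_j$, up to a factor $1+o(1)$. The remaining error $o(x_j)$ is $o(\Psi(v)_j)$, because $\pi_j\ge\lambda w_j/2$.

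Now let $j$ be outer, so that $r_{m+j}=0$. At most $n'$ indices $\ell\in J$ have $j+\ell<n$, and they contribute $o(1)$ to $g_j$. If $\ell\in J$ and $j+\ell=m+i$ with $i\in J$, then $\ell>i$ and $x_\ell\le4\Gamma w_i$. These indices contribute at most $8\Gamma^2|\pi|/\gamma\le8\Gamma^2\gamma<\half$. Thus $g_j<1$ and $\Phi(x)_j\le x_j$. Finally $\Phi(x)_m\ge y_{2m}=\gamma$.
\end{proof}

\begin{theorem}\label{thm:algo}
Fix $\eps\in(0,1)$ and a law with compact support in $(0,\infty)$. For all large $m$ there are probability vectors $y\in\rr_+^{2m+1}$ and $z\in\rr_+^{m+1}$ with
\[
y\ge(1-\eps)\,z*z,\qquad\min_x\ii(y\|x*x)\le\eps,
\]
and with the following property. If the coordinates of $x^0$ are drawn independently from the given law, then with probability at least $1-\exp(-m^{\eps/80})$ the iterates \eqref{eq:algo} satisfy
\[
\ii(y\|x^t*x^t)\ge(1-\eps)\log m\qquad\text{for all }t\ge1 .
\]
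\end{theorem}

\begin{proof}
Take the data \eqref{eq:data} and $z=\sigma/|\sigma|$. Then $y/|y|=(1-\eps')z*z+\eps'f$ for a probability vector $f$, where
\[
\eps'=1-\frac{|\sigma|^2}{|y|}\le1-\frac{(1-2/R)^2}{1+2\lambda+\gamma}.
\]
For large $R$ we have $\eps'\le\eps/2$. Let $f'$ be obtained from $f$ by moving the mass at each $k>m$ to $k-m$. The probability vector $x=(1-\eps')z+\frac{\eps'}4(\delta_0+\delta_m+2f')$ satisfies
\[
x*x\ge(1-\eps')^2z*z+\tfrac14\eps'^2f .
\]
By the log-sum inequality its divergence is at most $-(1-\eps')\log(1-\eps')+\eps'\log(4/\eps')$. This is less than $\eps$ for large $R$.

Now decrease $\kappa$ in Lemma~\ref{lem:stable} so that $4^{t_0}\kappa\le\half$. Choose $t_1\ge2$, independent of $m$, such that $|\log(v_j^{t_1}/w_j)|\le\kappa/2$ on $J$, and work on the event of Lemma~\ref{lem:conc}. On $J$ put $h^t=\log\big(x^t/((1+\lambda)w)\big)$. The vector $x^1$ is admissible. As long as $x^t$ is admissible, Lemma~\ref{lem:reduce} gives
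\[
h^{t+1}=\psi(h^t)+o(1),
\]
uniformly in $t$. The map $\psi$ is Lipschitz and $\Psi$ is scale invariant. So Lemma~\ref{lem:conc} shows inductively that, for $2\le t\le t_1$, we have $x^t=(1+\lambda)v^t(1+o(1))$ on $J$ and $x^t$ is admissible. In particular $\|h^{t_1}\|_\infty\le\kappa$.

Suppose that $x^t$ is admissible and $\|h^t\|_\infty\le\kappa$. During the next $t_0$ steps the norm of $h$ is at most $\half+o(1)<\log2$, so the iterates stay admissible. By Lemma~\ref{lem:stable}, $\|h^{t+t_0}\|_\infty\le\kappa/2+o(1)\le\kappa$. Hence $x^t$ is admissible for all $t\ge1$.

The support $Z$ of $z*z$ lies in $[0,n)$ and has at most $\beta^2$ points. After normalization, $y(Z)\ge1-\eps/2$ and $(x^t*x^t)(Z)=O(\beta^2/n)$. By \eqref{eq:set}, the divergence at every iteration is at least
\[
(1-\eps/2)(1-\eps/4)\log n-O(1)\ge(1-\eps)\log m .\qedhere
\]
\end{proof}

\begin{remark}
On these data the best of polynomially many independent runs still has divergence at least $(1-\eps)\log m$, with probability tending to one. By Proposition~\ref{prop:kt}, no Kuhn-Tucker point for any data of unit mass exceeds $\log(m+1)$.
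\end{remark}

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:algo} are asymptotic worst case statements. They do not conflict with the good behaviour reported in \cite{fs} for short random signals. Two points remain open. Our bounds place $(\log m-D_m)/\log\log m$ asymptotically between $1$ and $82$, without identifying a limit. We also do not know whether the data in Theorem~\ref{thm:algo} can be made exact.
\end{remark}

\end{document}
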